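\documentclass{elsarticle}
\usepackage{mathptmx}
\usepackage{amssymb}
\usepackage{amsmath}
\usepackage{hyperref}

\newtheorem{definition}{Definition}
\newtheorem{claim}{Proposition}
\newtheorem{example}{Example}
\newtheorem{lemma}{Lemma}

\def\st{\medskip\noindent}
\newcommand{\Alog}{$\mathcal{A}log$}
\newcommand{\Flog}{$\mathcal{F}log$}
\newcommand{\Slog}{$\mathcal{S}log$}
\newcommand{\E}{\mathbb{E}\,}
\newcommand{\net}{\mathcal{N}}

\begin{document}

\begin{frontmatter}

\title{Vicious Circle Principle and Exhaustive Search:\\
Answer Sets of $\mathcal{A}log$ Programs of Bounded Width}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
The paper shows that the Vicious Circle Principle, on which the aggregates of
\Alog\ are based, limits the number of answer sets. Consider a finite ground
program with no subset introduction rules and no partial aggregates under default
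negation. Suppose that its heads contain $n$ occurrences of literals other than
facts, and that each instance of a condition of a set name contains at most $k$
such literals. Whatever its aggregates are, the program has at most
$2^{n-\Omega(n/k)}$ answer sets, and at most $(3/2)^n$ if $k=1$. The saving $n/k$
is optimal up to a factor logarithmic in $k$. If the instances are given and the
aggregates are computable in polynomial time, a randomized algorithm finds all the
answer sets in time $2^{n-\Omega(n/k)}$, up to a polynomial factor. In contrast,
\Flog\ and \Slog\ programs with $k=1$ can have $2^{n-o(n)}$ answer sets and, under
the Strong Exponential Time Hypothesis, their consistency cannot be decided in time
$(2-\varepsilon)^n$.
\end{abstract}

\end{frontmatter}

\section{Introduction}

A program of Answer Set Prolog (ASP) describes a space of alternatives, and a
solver has to search this space. For a ground non-disjunctive program with $n$
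rules the naive method is to try all $2^n$ sets of heads. Cholewi\'nski and
Truszczy\'nski \cite{CT99} showed that without aggregates this is never necessary:
there are at most $3^{n/3}\approx 1.44^n$ answer sets, and a search tree of that
size, up to a constant factor, finds them. Recursion through aggregates can destroy
this guarantee.

\begin{example}[Selecting a Committee]\label{e1}
Let $C(n,h)$ consist of the facts $other(i,j)$ for all distinct
$i,j\in\{1,\dots,n\}$ and the $n$ rules
$$in(i) \leftarrow card\{X : in(X),\ other(i,X)\} < h .$$
A person joins the committee if fewer than $h$ other people are on it. Under the
semantics of \cite{FPL11} and \cite{SP07}, called \Flog\ and \Slog\ in \cite{GZ18},
the answer sets are the committees of size $h$. For $h=\lfloor n/2\rfloor$ there
are $2^{n-o(n)}$ of them.
\end{example}

The language \Alog\ of Gelfond and Zhang \cite{GZ18} rejects this program when
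$2\le h\le n$. Its semantics follows the \emph{Vicious Circle Principle} (VCP): a
rule may use a set only after all members of the set have been established. In
Example~\ref{e1} each member has to wait for the others. The task can be expressed
in \Alog\ by a constraint and the rules $in(i)\leftarrow not\ out(i)$ and
$out(i)\leftarrow not\ in(i)$, but this takes twice as many rules.

Is such a loss unavoidable? An \Alog\ programmer may apply an \emph{arbitrary}
function to a set of \emph{arbitrary} size, and recursion through aggregates is
allowed as long as it is not vicious. We therefore ask:
\begin{quote}
\emph{Does VCP by itself keep the number of answer sets, and the time needed to
find them, exponentially below $2^n$?}
\end{quote}

The answer is governed by the \emph{width} $k$ of the program. This is the largest
number of literals, other than facts, that witness the membership of \emph{one}
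element in a set. The width of $C(n,h)$ is $1$. We consider finite ground programs
with no subset introduction rules and no partial aggregates under default negation.
Disjunction is allowed, and $n$ counts the occurrences of literals other than facts
in the heads. We prove the following.
\begin{itemize}
\item A program of width $k$ has at most $2^{n-\Omega(n/k)}$ answer sets. If the
instances of its set names are given and its aggregates are computable in
polynomial time, a randomized algorithm lists the answer sets within the same
bound, up to a polynomial factor.
\item For $k\ge2$ some programs of width $k$ have $2^{n-O((n\log k)/k)}$ answer
sets. Hence the answer to our question is positive for every fixed width and
negative for unbounded width.
\item A program of width $1$ has at most $(3/2)^n$ answer sets. So an \Alog\ program
of width $1$ needs $1.7n-O(\log n)$ head literals to match
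$C(n,\lfloor n/2\rfloor)$, whichever aggregates it uses.
\item In \Flog\ and \Slog, beating $2^n$ by an exponential factor at width $1$ would
refute the Strong Exponential Time Hypothesis.
\end{itemize}
The first result is the main one. Its proof analyzes a randomized depth-first search
through the justification of an unknown answer set.

Section~\ref{prelim} recalls the language and defines our two parameters. The bounds
are stated in Section~\ref{bounds} and the algorithm in Section~\ref{alg}.
Section~\ref{comp} treats \Flog\ and \Slog\ and discusses earlier work, and
Section~\ref{concl} lists what remains to be done. All proofs are in the appendix.

\section{Syntax and Semantics of Finite $\mathcal{A}log$ Programs}\label{prelim}

\subsection{Syntax}

A \emph{set name} has the form $\{\bar X:cond\}$, where $cond$ is a finite set of
regular (i.e., ordinary) literals whose variables are $\bar X$. Substituting ground
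terms $\bar t$ for $\bar X$ gives a set of ground literals $cond(\bar t)$, called an
\emph{instance} of the set name. An \emph{aggregate atom} is
$f\{\bar X:cond\}\odot j$, where $f$ is a possibly partial function from sets of
tuples to integers, $\odot$ is an arithmetic relation and $j$ is an integer.

A \emph{program} is a finite set of rules $head\leftarrow body$. Here $head$ is a
finite, possibly empty, disjunction of ground regular literals, and $body$ is a
finite set of ground regular literals and aggregate atoms, each possibly preceded by
$not$. The additional set constructs of \cite[Section~6]{GZ18} are not included.

Throughout the paper \emph{an aggregate atom may be preceded by $not$ only if its
function is total}. The semantics of \cite{GZ18} then treats the negated atom as the
atom with the opposite arithmetic relation. We assume that this replacement has been
made, so that $not$ precedes regular literals only, as in \cite{GZ16}.

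\subsection{Semantics}

Let $S$ be a set of ground regular literals. A literal $l$ is \emph{true} in $S$ if
$l\in S$, and $not\ l$ is true if $l\notin S$. The atom $f\{\bar X:cond\}\odot j$ is
true in $S$ if $f(\{\bar t: cond(\bar t)\subseteq S\})$ is defined and stands in the
relation $\odot$ to $j$. The set $S$ \emph{satisfies} a rule if it contains a literal
of the head or some element of the body is not true in $S$.

\begin{definition}[Reduct and Answer Set]\label{d:as}
For a rule $r$ whose body is true in $S$, let $body_S(r)$ consist of the regular
literals of the body not preceded by $not$, and of the literals of all instances
$cond(\bar t)\subseteq S$ of set names of $r$. The \emph{reduct} $\Pi^S$ consists of
the rules $head(r)\leftarrow body_S(r)$ for all such $r\in\Pi$. A consistent set $S$
is an \emph{answer set} of $\Pi$ if $S$ satisfies $\Pi^S$ and no proper subset of $S$
does.
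\end{definition}

This is the aggregate reduct of \cite{GZ18,GZ16} followed by the usual one. We have
also dropped the rules with a positive body literal outside $S$, since every subset
of $S$ satisfies them.

\subsection{Head Size and Width}

A literal $l$ is a \emph{fact} of $\Pi$ if $\Pi$ contains the rule $l\leftarrow$. It
is \emph{open} if it occurs in a head and is not a fact. An answer set consists of
all the facts and some open literals. An instance of a set name is \emph{relevant} if
each of its literals is a fact or open.

\begin{definition}[Head Size and Width]
The \emph{head size} of $\Pi$ is the number of pairs $(r,l)$ such that $l$ is an open
literal in the head of $r\in\Pi$. For $k\ge1$, $\Pi$ has \emph{width} $k$ if every
relevant instance of its set names contains at most $k$ open literals.
\end{definition}

The head size of a non-disjunctive program is at most the number of its rules other
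than facts and constraints. Width places no limit on the length of bodies, the number
of aggregates in a rule, or the size of sets.

\begin{example}[Width]
The digital circuit program of \cite{GZ18} uses the set name
$\{W: val(W,0),\ input(W,g)\}$. Since $input$ is given by facts, the width is $1$ for
gates of any fan-in. Counting the edges inside a selected set of vertices by
$\{X,Y: edge(X,Y),\ in(X),\ in(Y)\}$, with $edge$ given by facts, takes width $2$.
Grounding does not change the number of literals in a condition. So the groundings of
a fixed program with variables have bounded width, whatever facts are added.
\end{example}

\section{The Number of Answer Sets of $\mathcal{A}log$ Programs}\label{bounds}

Propositions \ref{p:main} and \ref{p:one} give upper bounds that hold for arbitrary
aggregate functions. Proposition~\ref{p:lower} shows how far they can be from the
truth. Let
$$c_k=2^{\,1-1/(20000k)} .$$
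We have made no attempt to optimize the constant.

\begin{claim}[Programs of Bounded Width]\label{p:main}
A program of head size $n$ and width $k$ has at most $c_k^{\,n}$ answer sets.
\end{claim}

\begin{claim}[Programs of Width One]\label{p:one}
A program of head size $n$ and width $1$ has at most $(3/2)^n$ answer sets.
\end{claim}

\begin{claim}[Lower Bounds]\label{p:lower}
Let $1\le k\le q$ and let $q$ divide $n$. There is a non-disjunctive program of head
size $n$ and width $k$, with $card$ as its only aggregate, that has
$\binom{q}{k}^{n/q}$ answer sets.
\end{claim}

For $q=2k$ the inequality $\binom{2k}{k}\ge 4^k/(2\sqrt k)$ gives at least
$2^{\,n-n\log_2(4k)/(4k)}$ answer sets. So the saving in Proposition~\ref{p:main} is
optimal up to a factor logarithmic in $k$. For $q=n$ and $k=\lfloor n/2\rfloor$ we get
$2^{n-o(n)}$ answer sets, so some bound on the width is necessary. The pairs
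$(q,k)=(3,1)$ and $(5,2)$ give $3^{n/3}$ and $10^{n/5}>1.58^n$. Hence the base in
Proposition~\ref{p:one} cannot be lowered to $1.44$, and that proposition fails for
width $2$.

Our two restrictions on the language are also necessary. A single subset introduction
rule produces all subsets of a set of facts. The next example concerns default
negation.

\begin{example}[Partial Aggregates under Default Negation]
Let $sum(\emptyset)=0$ and let $sum(\{a\})$ be undefined. Consider the rules
$$p_i(a)\leftarrow not\ sum\{X:p_i(X)\}=0 \qquad (i=1,\dots,n).$$
If $p_i(a)\notin S$, the reduct of \cite{GZ18} removes the $i$-th rule. If
$p_i(a)\in S$, the aggregate is undefined and the reduct removes only the body. So all
$2^n$ sets of heads are answer sets. Here VCP is bypassed. The example shows that the
anti-chain property stated in \cite{GZ18} needs our restriction too.
\end{example}

\section{An Algorithm for Computing All Answer Sets}\label{alg}

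In statements about running time we make two assumptions. First, the input includes
the relevant instances of the set names. (They can be computed in polynomial time if
the number of literals in a condition is bounded.) Second, the truth of an aggregate
atom in a given set can be decided in polynomial time. The notation $O^*$ hides a
factor polynomial in the size of the input.

The algorithm works with the following abstraction of a program.

\begin{definition}[Networks and Solutions]\label{d:net}
A \emph{network of width $k$} consists of a finite set $V$ of \emph{nodes} and, for
each $v\in V$,
\begin{itemize}
\item a family $M_v$ of non-empty subsets of $V-\{v\}$ of size at most $k$, called the
\emph{tests} of $v$, and
\item a function $f_v$ from subfamilies of $M_v$ to $\{true,false\}$.
\end{itemize}
For $T\subseteq V$ let $M_v[T]=\{m\in M_v: m\subseteq T\}$, and let $dep_T(v)$ be the
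union of $M_v[T]$. The set $T$ is a \emph{solution} if
\begin{enumerate}
\item for every $v\in V$, $v\in T$ iff $f_v(M_v[T])=true$, and
\item there is a linear order $\prec$ on $T$ such that $u\prec v$ whenever $v\in T$ and
$u\in dep_T(v)$.
\end{enumerate}
\end{definition}
The second clause is the form that VCP takes in a network.

Let $F$ be the set of facts of $\Pi$. Let $V_1$ be the set of open literals $v$ that
occur in the head of exactly one rule, denoted by $r_v$, and let $V_2$ be the set of
the other open literals. The \emph{parts} of a rule are the relevant instances of its
set names and the sets $\{l\}$, where $l$ is a regular literal occurring in the rule
outside set names. For $B\subseteq V_2$ we define a network $\net_B$ on $V_1$:
\begin{itemize}
\item $M_v$ consists of the non-empty sets $e\cap V_1$, where $e$ is a part of $r_v$
contained in $F\cup B\cup (V_1-\{v\})$;
\item $f_v(M)=true$ iff the set $F\cup B\cup\bigcup M$ does not satisfy $r_v$.
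\end{itemize}
If $\Pi$ has width $k$ then so does $\net_B$. Every answer set is $F\cup B\cup T$ for
some $B$ and some solution $T$ of $\net_B$ (Lemma~\ref{l:net}).

The function $Sample$ tries to produce a solution of a network. During its run each
node is \emph{true}, \emph{false} or \emph{undecided}. A test is \emph{live} if it
contains no false node, and $U(v)$ denotes the current set of undecided nodes in the
live tests of $v$. To \emph{guess} a node is to make it true with probability $60/61$
and false otherwise. The word ``first'' refers to arbitrary orders of the nodes and of
the tests, fixed in advance. Let
$$\beta=\frac1{7k},\qquad \gamma=\frac{\beta}{60}.$$

\begin{tabbing}
abcd\=abc\=abc\=abc\=\kill
{\bf function} Sample\\
\> {\bf input}: a network of width $k$;\\
\> {\bf output}: a set of nodes;\\
1. \> with probability $1/2$, {\bf return} a set containing each node\\
   \> \> independently with probability $1/3$;\\
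2. \> independently make each node true with probability $(1-\beta)/2$,\\
   \> \> false with probability $(1-\gamma)/2$, and undecided otherwise;\\
3. \> {\bf while} some node is undecided {\bf do} Visit(the first undecided node);\\
4. \> {\bf return} the set of true nodes;
\end{tabbing}

\begin{tabbing}
abcd\=abc\=abc\=abc\=\kill
{\bf procedure} Visit\\
\> {\bf input}: an undecided node $v$;\\
1. \> {\bf if} $U(v)=\emptyset$ {\bf then} give $v$ the value
      $f_v(\mbox{the live tests of }v)$ and {\bf return};\\
2. \> {\bf repeat}\\
3. \> \> select $x\in U(v)$ uniformly at random;\\
4. \> \> $m$ := the first live test of $v$ containing $x$;\\
5. \> \> guess every undecided node of $(m\cup\{v\})-\{x\}$;\\
6. \> \> {\bf if} all nodes of $(m\cup\{v\})-\{x\}$ are true {\bf then} Visit($x$)
      {\bf else} guess $x$;\\
7. \> {\bf until} $v$ is false or $U(v)=\emptyset$;
\end{tabbing}

Line~1 of $Visit$ is the source of the saving: it obtains a value without a guess.
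Intuitively, it is used often for the following reason. If all guesses agree with a
solution, then by VCP the recursion only moves to nodes established earlier. The
selected node $x$ is often not the last one that $v$ is waiting for. In that case the
search below $x$ cannot visit the last one, and $v$ needs a second child. So the
search tree branches often and has many leaves, and line~1 applies at leaves unless a
false node intervenes. Line~2 of $Sample$ leaves only about a $1/k$ fraction of the
nodes undecided. This keeps line~5 of $Visit$ from using up the nodes that the
argument needs.

\begin{claim}[Success Probability]\label{p:sample}
Given a network of width $k$ with $a$ nodes, $Sample$ returns each solution with
probability at least $\frac12 c_k^{-a}$.
\end{claim}

The main function repeats the experiment and checks the results.

\begin{tabbing}
abcd\=abc\=abc\=abc\=\kill
{\bf function} AllAnswerSets\\
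\> {\bf input}: a program $\Pi$ of head size $n$ and width $k$;\\
\> {\bf output}: a collection of answer sets of $\Pi$;\\
1. \> {\bf for} every $B\subseteq V_2$ {\bf do}\\
2. \> \> {\bf repeat} $\lceil 4(n+1)c_k^{|V_1|}\rceil$ times\\
3. \> \> \> $S$ := $F\cup B\cup{}$Sample($\net_B$);\\
4. \> \> \> {\bf if} $S$ is an answer set of $\Pi$ (Lemma~\ref{l:check})
      {\bf then} output $S$;
\end{tabbing}

\begin{claim}[Correctness and Running Time]\label{p:alg}
$AllAnswerSets$ runs in time $O^*(c_k^{\,n})$ and outputs only answer sets. With
probability at least $1-2^{-n}$ it outputs all of them.
\end{claim}

The bound includes the minimality checks for disjunctive programs. For width $1$ a
different method is faster and needs no randomness.

\begin{claim}[Deterministic Computation for Width One]\label{p:det}
The answer sets of a program of head size $n$ and width $1$ can be listed
deterministically in time $O^*(3^{n/2})$. For a non-disjunctive program time
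$O^*(\varphi^n)$ suffices, where $\varphi=(1+\sqrt5)/2<1.62$.
\end{claim}

\begin{example}[A Run of $Sample$]
Consider the program
\begin{verbatim}
r :- card{X:p(X)} != 1.
p(1) :- not q.
q :- not p(1).
\end{verbatim}
Here $V_2=\emptyset$. The nodes $r$, $p(1)$, $q$ have one test each, namely
$\{p(1)\}$, $\{q\}$ and $\{p(1)\}$. Suppose that line~2 of $Sample$ makes $q$ true and
leaves the others undecided. $Visit(r)$ selects $p(1)$ and guesses $r$. If the guess is
``true'', it calls $Visit(p(1))$. Now $U(p(1))=\emptyset$, so $p(1)$ is found to be
false without a guess. The result $\{q,r\}$ is an answer set.
\end{example}

\section{Comparison with Other Approaches}\label{comp}

\subsection{Comparison with $\mathcal{F}log$ and $\mathcal{S}log$}

We need these semantics only for non-disjunctive programs with total aggregates. A set
$S$ is an \Flog\ answer set \cite{FPL11} if it is a minimal set satisfying the rules
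whose bodies are true in $S$. It is an \Slog\ answer set \cite{SP07} if it satisfies
the program and is obtained from $I=\emptyset$ by repeatedly adding to $I$ the head of
a rule whose body is true in every set $J$ with $I\subseteq J\subseteq S$.

\begin{claim}[Answer Sets in $\mathcal{F}log$ and $\mathcal{S}log$]\label{p:flog}
For $0\le h\le n$ the program $C(n,h)$ has head size $n$ and width $1$. Its answer
sets, in both \Flog\ and \Slog, are the $\binom nh$ sets consisting of the facts and
exactly $h$ atoms $in(i)$.
\end{claim}

We use the Strong Exponential Time Hypothesis (SETH) \cite{IP01} in the following form:
for no $\varepsilon>0$ is there a randomized algorithm deciding satisfiability of CNF
formulas with $n$ variables in time $O^*((2-\varepsilon)^n)$.

\begin{claim}[Conditional Lower Bounds]\label{p:seth}
Assume SETH and let $0<s<1$. Consider non-disjunctive programs of head size $n$ with
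$card$ as their only aggregate. No randomized algorithm decides their consistency in
time $O^*(2^{(1-s)n})$
\begin{enumerate}
\item in \Flog\ or \Slog, for width $1$;
\item in \Alog, for width $k$, if $s>\log_2(k+1)/k$.
\end{enumerate}
\end{claim}

Thus Propositions \ref{p:main} and \ref{p:alg} are due to VCP. Neither the minimality
required by \Flog\ nor the step-by-step construction required by \Slog\ is enough.

\subsection{Bounds and Algorithms}

Reasoning with \Alog\ aggregates has been located in the polynomial hierarchy in
\cite{GZ18,AL15,AFG23}. That classification does not distinguish $2^n$ from
$(2-\varepsilon)^n$. The closest earlier results concern programs without aggregates.
One is the bound $3^{n/3}$ of \cite{CT99}. Another is due to Lonc and Truszczy\'nski
\cite{LT06}, who beat exhaustive search in terms of the number of atoms when every rule
has a bounded number of literals. An aggregate of width $1$ can refer to every atom of
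the program, and compiling it away adds rules and atoms, so these results do not give
ours. We know of no earlier bound $(2-\varepsilon)^n$ for programs with arbitrary
recursive aggregates.

Proposition~\ref{p:one} combines two known arguments. The first says that a fixed point
of a Boolean network is determined by its values outside an acyclic set of nodes
\cite{Rob86,Ara08}; it is used algorithmically in \cite{ACS20}. Our observation is that
under VCP every solution is itself such a set. So the solutions of a network of width
$1$ form a \emph{cancellative} family: no member contains the symmetric difference of
two distinct members. The second argument is the bound of Frankl and F\"uredi
\cite{FF84} for these families. Their base $3/2$ is optimal \cite{Tol00}, so improving
Proposition~\ref{p:one} will take more than cancellativity.

For larger width the dependencies vary with the solution and cancellativity is lost.
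$Sample$ follows the scheme of Paturi, Pudl\'ak and Zane \cite{PPZ99}, who guess
variables at random and count those whose values are forced. Its use of a random
partial assignment followed by a biased search is related to monotone local search
\cite{FGLS19}. These methods give a saving of order $n/k$ when every $f_v$ says that no
test of $v$ is true. The solutions are then maximal independent sets of a hypergraph.
The construction behind Proposition~\ref{p:lower} is the standard one for that case,
and the same logarithmic gap is discussed in \cite{GPPST24}. In \cite{PPZ99}, however,
a value is forced by one short clause. In our setting $f_v$ may be the parity of
arbitrarily many tests, and no such clause need exist. Its role is taken over by the
depth-first search and its analysis in Lemma~\ref{l:many}.

\section{Conclusion and Future Work}\label{concl}

VCP was proposed as a way to give aggregates a clear meaning. We have shown that, for
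programs of bounded width, it also keeps the number of answer sets and the cost of
finding them exponentially below $2^n$. Two gaps are left by our results. For width $1$
the best base lies between $3^{1/3}$ and $3/2$, and we do not know whether aggregates
can produce more answer sets than default negation alone. For width $k$ our bounds on
the saving differ by a factor logarithmic in $k$. It would also be useful to
derandomize $Sample$ and to improve its constants, which at present make it of
theoretical interest only.

\section{Appendix}

For a program of head size $n$ we write $a=|V_1|$ and $b=|V_2|$. Note that
$a+2b\le n$. Note also that if $S$ satisfies $\Pi^S$, then every rule of $\Pi^S$ has a
head literal in $S$, and $S$ satisfies $\Pi$.

\subsection{From Programs to Networks}

\begin{lemma}[Answer Sets Give Solutions]\label{l:net}
If $S$ is an answer set of $\Pi$ and $B=S\cap V_2$, then $T=S\cap V_1$ is a solution of
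$\net_B$.
\end{lemma}

\noindent Proof. We have $S=F\cup B\cup T$. Fix $v\in V_1$ and let
$S_v=F\cup B\cup dep_T(v)$. Then $S_v\subseteq S-\{v\}$. If a part $e$ of $r_v$ is
contained in $S-\{v\}$, then $e\cap V_1$ is empty or belongs to $M_v[T]$, so
$e\subseteq S_v$. Thus $S_v$ and $S-\{v\}$ contain the same parts of $r_v$, and hence

\st (1) $f_v(M_v[T])=true$ iff $S-\{v\}$ does not satisfy $r_v$.

\st If $v\notin T$, then $S-\{v\}=S$ satisfies $r_v$, so $f_v(M_v[T])=false$.

\st Let $v\in T$. By minimality, $S-\{v\}$ violates a rule of $\Pi^S$. This rule has $v$
in its head, so it is the reduct of $r_v$. Therefore

\st (2) the body of $r_v$ is true in $S$, $v\notin body_S(r_v)$, and $v$ is the only
head literal of $r_v$ in $S$.

\st By (2), removing $v$ from $S$ affects neither the positive body literals of $r_v$
nor the sets named in $r_v$. So $S-\{v\}$ does not satisfy $r_v$, and
$f_v(M_v[T])=true$ by (1). This proves the first clause of Definition~\ref{d:net}.

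\st By (2), the negated body literals of $r_v$ and its other head literals lie outside
$S$. Hence

\st (3) $dep_T(v)\subseteq body_S(r_v)$ for every $v\in T$.

\st Suppose that the relation $u\in dep_T(v)$ has a cycle in $T$, with node set $K$. A
rule of $\Pi^S$ with a head literal $v\in K$ is the reduct of $r_v$, and by (3) its body
meets $K$. Every other rule of $\Pi^S$ has a head literal in $S-K$. So $S-K$ satisfies
$\Pi^S$, contradicting minimality. The relation is therefore acyclic and extends to a
linear order. \hfill$\Box$

\begin{lemma}[Checking a Candidate]\label{l:check}
For $B\subseteq V_2$ and $T\subseteq V_1$ one can decide in time $O^*(2^{|B|})$ whether
$S=F\cup B\cup T$ is an answer set. For a non-disjunctive program polynomial time
suffices.
\end{lemma}

\noindent Proof. First check that $S$ is consistent and satisfies $\Pi^S$. For a
non-disjunctive program it remains to compare $S$ with the least set closed under
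$\Pi^S$.

In general, delete from the heads of $\Pi^S$ the literals outside $S$. This does not
change which subsets of $S$ satisfy $\Pi^S$. If some $v\in T$ now shares a head with
another literal, then $S-\{v\}$ satisfies $\Pi^S$ and we reject. Otherwise every head
that meets $T$ is a single literal. For $B'\subseteq B$ let $S(B')$ be the least
superset of $F\cup B'$ closed under the rules with heads in $T$.

Suppose that a proper subset $S'$ of $S$ satisfies $\Pi^S$, and let $B'=S'\cap B$. Then
$S(B')\subseteq S'$. A rule whose body is contained in $S(B')$ therefore has a head
literal in $S'$. This literal is in $F\cup B'$, or it is in $T$ and belongs to $S(B')$
by closure. So $S(B')$ satisfies $\Pi^S$ as well. It is therefore enough to check
whether one of the $2^{|B|}$ sets $S(B')$ is a proper subset of $S$ satisfying $\Pi^S$.
\hfill$\Box$

\subsection{Analysis of the Algorithm}

Fix a network of width $k$ with $a$ nodes, a solution $T$, and an order $\prec$ as in
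Definition~\ref{d:net}. Each execution of lines 3--6 of $Visit$, called a \emph{round},
decides its selected node $x$. Also, $v$ is decided before $Visit(v)$ makes a recursive
call. So no node is selected or visited twice, and there are at most $a$ rounds.

The \emph{ideal run} is the following variant of lines 2--4 of $Sample$. Form a random
set $R$ by independently including each node of $T$ with probability $\beta$ and each
other node with probability $\gamma$. Leave the nodes of $R$ undecided, and give the
others their values in $T$ (true for members, false for non-members). Then execute
line~3, answering every guess according to $T$.

If the current values agree with $T$ and $U(v)=\emptyset$, then the live tests of $v$
are exactly $M_v[T]$. So line~1 of $Visit$ also agrees with $T$, and the ideal run
returns $T$. Call a node \emph{computed} if it gets its value in that line. Let $g$ be
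the number of computed nodes of $T$. All expectations below refer to the ideal run.

\begin{lemma}[Gain from Computed Nodes]\label{l:gain}
Lines 2--4 of $Sample$ return $T$ with probability at least $2^{-a}(61/60)^{\E g}$.
\end{lemma}

\noindent Proof. An ideal run is determined by $R$ and the selections made in line~3 of
$Visit$. Fix these, and compare the probability of this ideal run with the probability
that the real algorithm does exactly the same. The selections contribute equal factors
to both. The factors contributed by a node are as follows.
$$
\begin{array}{l|cc|cc}
 & \multicolumn{2}{c|}{v\in T} & \multicolumn{2}{c}{v\notin T}\\
 & \mbox{ideal} & \mbox{real} & \mbox{ideal} & \mbox{real}\\ \hline
v\notin R & 1-\beta & (1-\beta)/2 & 1-\gamma & (1-\gamma)/2\\
v\in R,\ \mbox{guessed} & \beta & \beta/2 & \gamma & \gamma/2\\
v\in R,\ \mbox{computed} & \beta & (\beta+\gamma)/2 & \gamma & (\beta+\gamma)/2
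\end{array}
$$
The second row uses $60/61=\beta/(\beta+\gamma)$. So the real probability is at least
$2^{-a}(61/60)^{g}$ times the ideal one. Summing over all ideal runs and applying
Jensen's inequality gives the claim. \hfill$\Box$

\begin{lemma}[Many Nodes Are Computed]\label{l:many}
If $|T|\ge a/3$ then $\E g\ge a/(420k)$.
\end{lemma}

\noindent Proof. Let $P$ be the set of visited nodes of $T$. Call the other nodes of
$T\cap R$ \emph{lost}; they are guessed without a visit. Let $p=|P|$, let $\ell$ be the
number of lost nodes, and let $z=|R-T|$. Put $\rho=\beta|T|$. Then

\st (1) $\E p+\E\ell=\rho$ \ and \ $\E z=\gamma(a-|T|)\le 2\gamma|T|=\rho/30$.

\st \emph{Rounds.} A round of $Visit(v)$ \emph{fails} if $m\cup\{v\}\not\subseteq T$.
When a round starts, no node of $m\cup\{v\}$ is false. So a failed round either guesses
a node of $R-T$ in line~5 (\emph{first kind}), or visits a node $x\in R-T$ in line~6
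(\emph{second kind}). A round that does not fail visits a node of $T$. Each node is
guessed at most once and visited at most once. Hence

\st (2) there are at most $z$ failed rounds of each kind, and at most $p+2z$ rounds.

\st A visit to a node outside $T$ makes no recursive call. So the failed rounds of
visits to nodes of $P$ do not overlap in time, and each of them decides a node of $R-T$.
Hence

\st (3) at most $z$ nodes of $P$ have a failed first round.

\st For $x\in P$, call $x$ a \emph{child} of $v$ if $Visit(x)$ is called by $Visit(v)$.
The round making this call does not fail. So $v\in P$ and $x\in m\in M_v[T]$. Thus $P$
is a forest in which

\st (4) every child $x$ of $v$ belongs to $dep_T(v)$, and so $x\prec v$.

\st \emph{Deferred decisions.} We reveal $R-T$ at the outset. Whether a node of $T$
belongs to $R$ is revealed only when the node is \emph{inspected}. Inspections are of
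three types.
\begin{itemize}
\item[(a)] In line~3 of $Sample$ we inspect the nodes in their fixed order until an
undecided one is met.
\item[(b)] To check whether $U(v)=\emptyset$ in line~1 or 7 of $Visit$, we inspect the
nodes of the live tests of $v$ in a fresh uniformly random order until an undecided one
is met. This node is uniform in $U(v)$ and serves as $x$ in the next round. In line~7
this is done only if $v$ is true.
\item[(c)] In line~5 we inspect the nodes of $m$.
\end{itemize}
False nodes lie outside $T$, so no inspection is needed to know which tests are live.
Every step of the run is thus determined by what has been revealed and by independent
random orders. Therefore

\st (5) given the history up to any step, the uninspected nodes of $T$ belong to $R$
independently with probability $\beta$.

\st A node of $R$ remains undecided until it is inspected. An undecided node met in (a)
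is visited at once. One met in (b) becomes $x$, and line~6 guesses or visits it. One met
in (c), other than $x$, is guessed at once. Finally, $v$ is guessed before line~6 is
reached. By induction over the run,

\st (6) when $Visit(v)$ starts, no node of $T$ other than $v$ is both inspected and
undecided; when line~5 starts, none other than $v$ and $x$ is.

\st \emph{Lost nodes.} A lost node is guessed either in line~6 of a failed round of the
first kind, or in line~5 as a member of $m-\{x\}$. In the latter case, by (6), it was
uninspected when line~5 started. The test $m$ is determined by the history at that
moment. So, by (5), line~5 loses at most $\beta k=1/7$ nodes in conditional expectation.
Summing over the rounds and using (2), we get

\st (7) $\E\ell\le\frac17(\E p+2\E z)+\E z=\frac17\E p+\frac97\E z$.

\st \emph{Lucky nodes.} For $v\in P$ let $H_v$ be the set of nodes of $dep_T(v)$ that
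are undecided when $Visit(v)$ starts. Tests in $M_v[T]$ are always live, so
$H_v\subseteq U(v)$ at that moment. Call $v$ \emph{unlucky} if $H_v\neq\emptyset$ and
the first round of $Visit(v)$ selects the $\prec$-greatest node of $H_v$. Otherwise call
$v$ \emph{lucky}.

Condition on the history up to the start of $Visit(v)$, and let $j$ be the number of
uninspected nodes of $dep_T(v)$. By (5) and (6), $d=|H_v|$ is binomial with parameters
$j$ and $\beta$. If $R$ is also given and $d\ge1$, then $v$ is unlucky with probability
at most $1/d$. So $v$ is unlucky with probability at most
$$\Pr(d=1)+\tfrac12\Pr(d\ge2)=\tfrac12+\tfrac12\bigl(\Pr(d=1)-\Pr(d=0)\bigr).$$
With $t=(j-1)\beta$, the difference in parentheses equals $(1-\beta)^{j-1}(t-1+2\beta)$.
If it is positive, then $j\ge1$, and the inequality $u\le e^{u-1}$ bounds it by
$$e^{-t}e^{t-2+2\beta}\le e^{-12/7}<\tfrac15 .$$
So each visited node of $T$ is lucky with conditional probability at least $2/5$, and

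\st (8) the expected number of lucky nodes is at least $\frac25\E p$.

\st \emph{Counting the lucky nodes.} We show that in every ideal run

\st (9) there are at most $2g+2z+\ell$ lucky nodes.

\st By (3), at most $g+z$ nodes of $P$ are computed or have a failed first round. These
include all leaves of the forest. A forest has no more nodes with two or more children
than it has leaves, which accounts for at most $g+z$ further nodes.

Let $v$ be any remaining lucky node. It has exactly one child $x_v$, selected in its
first round. By (4), $x_v\in H_v$. Let $y_v$ be the $\prec$-greatest node of $H_v$. Since
$v$ is lucky,

\st (10) $x_v\prec y_v\prec v$.

\st As $v$ is true, $Visit(v)$ ends with $U(v)=\emptyset$. So $y_v$ is decided during
this call. Apart from $v$, the nodes of $T$ visited during the call are $x_v$ and its
descendants, and by (4) they are all $\preceq x_v$. By (10), $y_v$ is not among them, so
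it is lost.

Suppose that $y_v=y_w$ for two different remaining lucky nodes $v$ and $w$. Then their
calls overlap in time, so one of them, say $w$, is a descendant of the other. By (4) and
(10),
$$y_w\prec w\preceq x_v\prec y_v ,$$
a contradiction. So at most $\ell$ lucky nodes remain, which proves (9).

\st \emph{Conclusion.} Statements (7), (8) and (9) give
$$2\E g\ \ge\ \tfrac25\E p-2\E z-\E\ell\ \ge\ \tfrac{9}{35}\E p-\tfrac{23}{7}\E z .$$
Statements (1) and (7) give $\E p\ge(7\rho-9\E z)/8$. Using (1) once more,
$$2\E g\ \ge\ \tfrac{9}{40}\rho-\tfrac{143}{40}\E z\ \ge\ \tfrac{127}{1200}\rho
\ \ge\ \tfrac{1}{10}\rho .$$
Since $\rho\ge a/(21k)$, we obtain $\E g\ge a/(420k)$. \hfill$\Box$

\st {\bf Proof of Proposition~\ref{p:sample}.} If $|T|<a/3$, the random set of line~1
equals $T$ with probability
$$(1/3)^{|T|}(2/3)^{a-|T|}\ge(4/27)^{a/3}\ge1.89^{-a}\ge c_k^{-a}.$$
If $|T|\ge a/3$, we use Lemmas \ref{l:gain} and \ref{l:many} and the inequality
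$\ln(61/60)\ge1/61$. Lines 2--4 then return $T$ with probability at least
$2^{-a}e^{a/(25620k)}\ge c_k^{-a}$. Each of the two branches is taken with probability
$1/2$. \hfill$\Box$

\st {\bf Proof of Proposition~\ref{p:main}.} By Proposition~\ref{p:sample}, a network of
width $k$ with $a$ nodes has $s\le2c_k^{\,a}$ solutions. The disjoint union of $t$ copies
of it has width $k$ and $s^t$ solutions. So $s^t\le2c_k^{\,at}$ for every $t$, and hence
$s\le c_k^{\,a}$. By Lemma~\ref{l:net} the program has at most
$2^bc_k^{\,a}\le c_k^{\,a+2b}\le c_k^{\,n}$ answer sets. \hfill$\Box$

\st {\bf Proof of Proposition~\ref{p:alg}.} A call of $Sample$ on $\net_B$ takes
polynomial time. By Lemma~\ref{l:check} the total time is
$$O^*\Bigl(\sum_{B\subseteq V_2}2^{|B|}c_k^{\,a}\Bigr)=O^*(3^bc_k^{\,a}),$$
which is $O^*(c_k^{\,n})$ because $c_k^2\ge3$. Line~4 lets only answer sets through. By
Lemma~\ref{l:net} and Proposition~\ref{p:sample}, a given answer set is missed with
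probability at most $e^{-2(n+1)}$. There are at most $2^n$ answer sets, and
$2^ne^{-2(n+1)}<2^{-n}$. \hfill$\Box$

\subsection{Programs of Width One}

Given a network of width $1$, draw an edge from $u$ to $v$ if $\{u\}\in M_v$. Call a set
of nodes \emph{acyclic} if it induces an acyclic subgraph. By the second clause of
Definition~\ref{d:net}, every solution is acyclic. The next lemma is the known fact from
\cite{Rob86,Ara08}.

\begin{lemma}[Propagation]\label{l:prop}
Let $W$ be acyclic and $Z\subseteq V-W$. There is at most one solution $T$ with $T-W=Z$,
and the only candidate can be found by $|W|$ evaluations of the functions $f_v$.
\end{lemma}

\noindent Proof. Go through $W$ in a topological order. When $v$ is reached, the values
of all nodes in its tests are known, and they determine whether $v\in T$. \hfill$\Box$

\st {\bf Proof of Proposition~\ref{p:one}.} We follow the count of \cite{FF84}. Let $s_j$
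be the number of solutions of size $j$ of a network of width $1$ with $a$ nodes. If a set
$Y$ contains such a solution, we can take it as $W$ in Lemma~\ref{l:prop}. Hence

\st (1) every set $Y$ contains at most $2^{|Y|-j}$ solutions of size $j$.

\st For $2j\le a$, summing (1) over the sets $Y$ of size $2j$ gives
$s_j\binom{a-j}{j}\le2^j\binom{a}{2j}$. Therefore
$$s_j\le 2^j\binom aj\Big/\binom{2j}{j}\le(2j+1)\binom aj2^{-j}.$$
These terms add up to at most $(a+1)(3/2)^a$. For $2j>a$, statement (1) with $Y=V$ gives
$s_j\le2^{a-j}$, and these terms add up to at most $2\cdot2^{a/2}$. So there are at most
$(a+3)(3/2)^a$ solutions. Taking disjoint copies, as in the proof of
Proposition~\ref{p:main}, removes the factor $a+3$. By Lemma~\ref{l:net} the program has
at most $2^b(3/2)^a\le(3/2)^n$ answer sets. \hfill$\Box$

\st {\bf Proof of Proposition~\ref{p:det}.} Fix $B\subseteq V_2$ and consider $\net_B$.
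Subsets of acyclic sets are acyclic, so backtracking lists the acyclic subsets of any set
in polynomial time per subset.

Start with $W=\emptyset$ and list the acyclic subsets of $V_1-W$. As soon as one of size
$|W|+1$ appears, make it the new $W$ and start again. There are at most $a+1$ passes.
Apart from the set that interrupts it, a pass lists at most
$$\sum_{i\le|W|}\binom{a-|W|}{i}\le\sum_{i\le a}\binom{a-i}{i}\le\varphi^a$$
sets, since the second sum is the $(a+1)$-st Fibonacci number.

The last pass lists every acyclic subset of $V_1-W$, and so it lists $T-W$ for every
solution $T$. Extend each listed set by Lemma~\ref{l:prop} and check the result by
Lemma~\ref{l:check}. By Lemma~\ref{l:net}, doing this for all $B$ finds all answer sets.
The time is $O^*(3^b\varphi^a)$ in general and $O^*(2^b\varphi^a)$ without disjunction.
As $2\le\varphi^2\le3$, these are $O^*(3^{n/2})$ and $O^*(\varphi^n)$. \hfill$\Box$

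\subsection{Lower Bounds and Comparison with Other Approaches}

We will use the following observation. Let $0\le h\le q$ and $A\subseteq\{1,\dots,q\}$.
Then

\st ($*$) $A=\{i:|A-\{i\}|<h\}$ iff $|A|=h$.

\st Indeed, if $|A|>h$ then the members of $A$ violate the equation, and if $|A|<h$ then
the non-members do. If $|A|=h$ the equation holds.

\st {\bf Proof of Proposition~\ref{p:lower}.} For $1\le h\le q$ let $Q(q,h)$ consist of
the facts $d(i,j_1,\dots,j_h)$ for all tuples of $h+1$ distinct elements of
$\{1,\dots,q\}$, and, for $i=1,\dots,q$, the rule
$$in(i)\leftarrow
card\{X_1,\dots,X_h: d(i,X_1,\dots,X_h),\ in(X_1),\dots,in(X_h)\}=0 .$$
The program has head size $q$ and width $h$. Let $S$ consist of the facts and the atoms
$in(i)$ with $i\in A$. The body of the $i$-th rule is true in $S$ iff $|A-\{i\}|<h$. In
that case the named set is empty, and the reduct of the rule is the fact $in(i)$. By
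($*$), $S$ is an answer set iff $|A|=h$. The union of $n/q$ copies of $Q(q,k)$ with
disjoint predicate symbols is the required program. \hfill$\Box$

\st {\bf Proof of Proposition~\ref{p:flog}.} Let $S$ consist of the facts and the atoms
$in(i)$ with $i\in A$. In either semantics an answer set satisfies the rules, and each of
its atoms is the head of a rule with a true body. So if $S$ is an answer set, then
$|A|=h$ by ($*$).

Conversely, let $|A|=h$. For $i\notin A$ the body of the $i$-th rule is false in $S$. For
$i\in A$ it is true in every subset of $S$. Hence $S$ satisfies the program, and no proper
subset of $S$ satisfies the rules whose bodies are true in $S$. Moreover, the \Slog\
construction adds exactly the atoms of $S$. \hfill$\Box$

\st In a dialect that allows only one atom in a set name, the same proof works with the set
name $\{X:in(X)\}$ and the aggregate $A\mapsto|A-\{i\}|$ in the $i$-th rule.

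\st {\bf Proof of Proposition~\ref{p:seth}.} Let $\Phi$ be a CNF formula with variables
$in(1),\dots,in(n)$. Write each clause as a constraint. In all three semantics these
constraints eliminate exactly the answer sets that falsify $\Phi$. They change neither
the head size nor the width.

\st 1. By Proposition~\ref{p:flog}, $\Phi$ is satisfiable iff one of the $n+1$ programs
$C(n,h)$, extended by the constraints, is consistent. So the assumed algorithm would decide
satisfiability in time $O^*(2^{(1-s)n})$, contrary to SETH.

\st 2. Add dummy variables so that $k$ divides $n$, and split the variables into blocks of
size $k$. For each block choose $h\in\{0,\dots,k\}$ and take a copy of $Q(k,h)$ on its
variables, or no rules if $h=0$. Add the constraints. This gives $(k+1)^{n/k}$ programs of
width $k$, head size at most $n$ and polynomial size. The formula $\Phi$ is satisfiable
iff one of them is consistent. Repeating the assumed algorithm $O(n)$ times on each program
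makes the total error small. Satisfiability would then be decided in time
$O^*(2^{(1-s+\log_2(k+1)/k)n})$, contrary to SETH. \hfill$\Box$

\end{document}
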